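# A PARTITIONED VARIABLE METRIC METHOD IN PRODUCT FORM FOR MONOTONE PROBLEMS AND ITS COMPLEXITY

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

A deterministic variable metric method is given for problems composed of $m$ elements. The $k$th element is a monotone operator in $n_k$ internal variables, known only through evaluations. Sums of nonsmooth convex functions and of convex-concave functions are included. Each element has its own factor, which is changed by rank one corrections.

Suppose that every element has variation at most 1 on a convex domain which lies in the unit cube and contains the points $\pm r$ on each axis. Then $O\big(\sum_k n_k\log(2n_k/(r\varepsilon))\big)$ calls of single elements yield a feasible point with error at most $\varepsilon m$. If the elements depend on subsets of the $n$ variables, the number of operations, in exact real arithmetic, is $O(n^2+\sum_k n_k^2)$ times this bound. Neither smoothness nor strong monotonicity is required.

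AMS Classification: 90C25, 90C33, 90C53, 90C60

Key Words: Variable metric methods, product form, partially separable problems, monotone operators, oracle complexity.

## 1. Introduction.

Variable metric methods aim at cheap steps whose number is governed by the dimension of the problem and not by its conditioning. Brodlie, Gourlay and Greenstadt [1] and Ritter [11] stored the metric as a product $CC'$ and corrected $C$ by matrices of rank one. For a sum of $m$ elements, each depending on $n_k$ of the $n$ variables, Griewank and Toint [5] gave every element its own matrix. The classical theory of these methods rests on smoothness. On a nonsmooth convex function the BFGS method can converge to a point which is not optimal [13].

Cutting plane methods need no smoothness. They use $O(n\log(n/\varepsilon))$ subgradients [12], with $O(n^2)$ operations for each. This cost was attained with randomization in [6] and deterministically in [15]. Cutting plane methods also solve saddle point and monotone problems [6], [9]. On a sum of $m$ elements, however, they spend $O(mn\log(n/\varepsilon))$ element calls. For minimization, Dong, Jiang, Lee, Padmanabhan and Ye [2] reduced this to $\sum_k n_k$ times a logarithm. Their method works with centroids and barriers of general convex bodies, and we know of no explicit polynomial bound on its running time.

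Under assumptions (2.1)–(2.3) below, we obtain the count $\sum_k n_k$ times a logarithm for all monotone elements, and in particular for saddle point problems. To our knowledge no such bound was known beyond minimization. For minimization, the new features are that the method is deterministic and has an explicit, small operation count. For example, let there be $m$ elements of equal size, depending on subsets of the variables, with $\sum_k n_k=O(n)$. Then the arithmetic is $O(n^3)$ times a logarithm, as in [6], [15], while the number of calls is smaller by a factor of order $m$. No novelty is claimed for $m=1$.

From [11] we take the form of the corrections, the recurrence for directional derivatives, and the device of writing the matrix as a sum of terms of rank one. Here the inverse transpose of $C$ itself is such a sum. It has more terms than rows, and their size is measured by a trace.

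Several other ideas are borrowed. The lifting of Section 2 underlies Fitzpatrick's function [4]. The potential is of primal-dual interior point type [14], and its determinant comes from the dual of the inscribed ellipsoid problem [7]. Unimportant terms are discarded as in [12]. That one call can improve either an inner or an outer approximation is an idea of [2].

The method does not satisfy a secant equation, and superlinear convergence is not claimed. The constants are large, and rounding errors are not analyzed.

## 2. Formulation of the problem and notation.

Primes denote transposes, $\|\cdot\|$ is the Euclidean norm, and $e_l$ is the $l$th coordinate vector. By operations we mean arithmetic operations, comparisons and square roots of real numbers.

For $k=1,\dots,m$ let $U_k$ be an $(n_k\times n)$-matrix, $n_k\ge1$. The matrix obtained by stacking the $U_k$ is assumed to have rank $n$, and $p$ is the number of its nonzero entries. If the elements depend on subsets of the variables, then $p=\sum_k n_k$.

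Let $X_k\subset E^{n_k}$ be convex. Let $T_k$ assign to each $\xi\in X_k$ a subset of $E^{n_k}$, which is nonempty if $\xi$ is an interior point. We assume that, for a known $r\in(0,1]$,

$$(2.1)\qquad \pm re_l\in X_k\subset[-1,1]^{n_k}\quad\text{for all } l,$$

$$(2.2)\qquad (g-\bar g)'(\xi-\zeta)\ge0\quad\text{for all } g\in T_k(\xi),\ \bar g\in T_k(\zeta),$$

$$(2.3)\qquad g'(\zeta-\xi)\le1\quad\text{for all } g\in T_k(\xi),\ \zeta\in X_k .$$

Condition (2.3) is the usual bound on the variation [9]. Any known common bound can be scaled to 1.

The feasible set is $X=\{z\in E^n\mid U_kz\in X_k\text{ for all }k\}$. Given $0<\varepsilon\le1$, we seek $z\in X$ such that

$$(2.4)\qquad \sum_k\bar g_k'U_k(z-\bar z)\le\varepsilon m\quad\text{for all }\bar z\in X,\ \bar g_k\in T_k(U_k\bar z).$$

A *call* of element $k$ at $\xi$ returns some $g\in T_k(\xi)$ if $\xi$ is interior to $X_k$. Otherwise it returns $b\ne0$ with $b'\zeta\le b'\xi$ for all $\zeta\in X_k$.

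We lift element $k$ to dimension $d_k=2n_k+2$. For $a=(\tau,\xi,\eta,\sigma)$ with scalars $\tau,\sigma$ and $\xi,\eta\in E^{n_k}$, put

$$\langle a,\bar a\rangle=\tau\bar\sigma+\bar\tau\sigma-\xi'\bar\eta-\bar\xi'\eta=a'J_k\bar a .$$

The matrix $J_k$ is symmetric and $J_k^2=I$. Let $K_k$ be the set of all finite nonnegative combinations of the following vectors:

(I) $(1,\zeta,g,g'\zeta)$ with $g\in T_k(\zeta)$;

(II) $(1,\zeta,0,1)$ with $\zeta\in X_k$;

(III) $(0,0,b,c)$ with $b'\zeta\le c$ for all $\zeta\in X_k$.

Then

$$(2.5)\qquad \langle a,\bar a\rangle\ge0\quad\text{for all }a,\bar a\in K_k .$$

Indeed, for two vectors of type (I) this is (2.2), and for types (I) and (II) it is (2.3). For two vectors of type (II) the value is 2. If one vector has type (III), the value is $c-b'\zeta$ or 0.

For $x=(x_1,\dots,x_m)$ put $\langle x,\bar x\rangle=\sum_k\langle x_k,\bar x_k\rangle=x'J\bar x$. Let $L$ be the space of all $h$ with

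$$h_k=(0,U_kz,\eta_k,\sigma_k),\qquad z\in E^n,\qquad \sum_kU_k'\eta_k=0 .$$

The form $\langle\cdot,\cdot\rangle$ vanishes on $L\times L$, and $\dim L=\sum_k(n_k+1)=\frac12\sum_kd_k$. Therefore

$$(2.6)\qquad JL=L^\perp .$$

Let $x^0_k=(1,0,0,2)$. Every $x\in x^0+L$ satisfies, for a unique $z$,

$$(2.7)\qquad x_k=(1,U_kz,\eta_k,\sigma_k),\qquad \sum_kU_k'\eta_k=0,\qquad \langle x,x\rangle=2\sum_k\sigma_k .$$

The algorithm keeps $x\in x^0+L$ and $x_k\in K_k$, and it drives $\langle x,x\rangle$ to zero.

To allow for calls of different cost we fix weights $w_k\ge1$ and put $D=\sum_kw_kd_k$. The basic choice is $w_k=1$.

## 3. The Algorithm.

The index $k$ is omitted when only one element is involved. A *frame* for $x_k$ consists of vectors $a_0,\dots,a_\ell\in K_k$, vectors $u_1,\dots,u_\ell\in E^d$ and a nonsingular matrix $C$ with

$$(3.1)\qquad x_k=\sum_{i=0}^\ell a_i,\qquad M:=(C')^{-1}=\sum_{i=1}^\ell a_iu_i' .$$

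With a frame we associate

$$t_i=\|u_i\|^2,\qquad y=C\sum_it_i^2u_i,\qquad W(v)=\sum_it_i(u_i'v)^2 .$$

To *rescale* the frame by numbers $\delta_0,\dots,\delta_\ell$ means to multiply $a_i$ by $1+\delta_i$ and, for $i\ge1$, to divide $u_i$ by $1+\delta_i$. Four operations are used.

*Dilation along a unit vector $v$.* Replace $u_i$ by $u_i-\frac18(u_i'v)v$ and $C$ by $C+\frac17(Cv)v'$.

*Shift by $h$.* Rescale with $\delta_0=0$ and $\delta_i=u_i'C'h$. Replace $x_k$ by $x_k+h$.

*Balancing.* Put $\theta=1/(14400\,y'x_k)$. Rescale with $\delta_0=-\theta$ and $\delta_i=\theta(u_i'C'x_k-1)$.

*Insertion of $a\in K_k$, $a\neq0$.* Multiply $a$ by a positive number so that $\|C'a\|=1/200$, and put $v=200\,C'a$. Rescale with $\delta_0=0$ and $\delta_i=-u_i'C'a$. Append the pair $(a,v/5)$ and replace $C$ by $C-\frac1{1001}(Cv)v'$. If now $\ell>10^4d$, choose $i\ge1$ with the smallest $\gamma_i=u_i'C'a_i$. Add $a_i$ to $a_0$, delete the pair $(a_i,u_i)$, and replace $C$ by $C+(Cu_i)(C'a_i)'/(1-\gamma_i)$.

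The last three operations have the *directions* $h$, $x_k$ and $a$, respectively. They are subject to the following rule.

*Safeguard.* Before an operation with direction $q\ne0$, compute $v=C'q/\|C'q\|$. If $W(v)>2$, cancel the operation, dilate this frame along $v$, and end the cycle. If several frames are to be shifted, all are tested first, and one failure cancels all the shifts.

The initial frame for $x^0_k$ has $\ell=d$ and $u_i=e_i$. Its vectors $a_1,\dots,a_d$ are

$$(3.2)\qquad \frac{(1,0,0,1)}3,\quad\frac{(1,re_l,0,1)}{3n_k},\quad\frac{(0,0,e_l,1)}{3n_k},\quad\frac{(0,0,0,1)}3\qquad(l=1,\dots,n_k),$$

and $a_0=\sum_l[(1,-re_l,0,1)+(0,0,-e_l,1)]/(3n_k)$. All of these lie in $K_k$ by (2.1).

The algorithm stops as soon as $\langle x,x\rangle\le2\varepsilon m$ and returns the point $z$ of (2.7). Until then it repeats the following cycle.

**Step 1: Inspection of the frames.**

For $k=1,\dots,m$ make the following tests in the given order. End the cycle after the first operation.

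(a) If $t_i^2>2$ for some $i$, dilate along $u_i/\|u_i\|$. If $W(e_l)>2$ for some $l$, dilate along $e_l$.

(b) If $y_k'x_k\le\|C_k'x_k\|/20$, insert $x_k$.

(c) If $y_k'x_k>4d_k$, balance.

**Step 2: Computation of the direction $h$.**

Put $\mu=\langle x,x\rangle/(18D)$. Let $h$ minimize

$$\sum_k\Big[(\mu^{-1}J_kx_k-w_ky_k)'h_k+\tfrac12w_k\|C_k'h_k\|^2\Big]$$

over $L$, and put $\lambda=(\sum_kw_k\|C_k'h_k\|^2)^{1/2}$. If $\lambda\ge1/20$, shift every frame by $h_k/(360\lambda)$ and end the cycle.

**Step 3: Call of one element.**

Put
$$\hat x_k=\mu w_kJ_k(y_k-C_kC_k'h_k),\qquad k=1,\dots,m.$$
Choose $k$ with $\langle\hat x_k,\hat x_k\rangle<0$, write $\hat x_k=(1,\xi,\eta,\sigma)$, and call element $k$ at $\xi$. According to the answer, insert $a=(1,\xi,g,g'\xi)$ or $a=(0,0,b,b'\xi)$.

**Remark:**

As in [11], each correction adds multiples of a single vector to the columns of $C$. When a pair is appended, this vector is proportional to $CC'a$.

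Step 3 needs only a nonzero $a\in K_k$ with $\langle\hat x_k,a\rangle\le0$. For any $g\in T_k(\zeta)$,

$$(3.3)\qquad \langle\hat x_k,(1,\zeta,g,g'\zeta)\rangle=\tfrac12\langle\hat x_k,\hat x_k\rangle+(\xi-\zeta)'(\eta-g).$$

Hence a call may be replaced by an evaluation of the inverse operator ($g=\eta$) or of the resolvent ($\zeta+g=\xi+\eta$), whenever these are available. The last term of (3.3) is familiar from projective splitting [3].

**Lemma 1.**

If a frame for $x_k$ has $\|u_i\|\le2$ for all $i$, then $\langle x_k,x_k\rangle>0$ and
$$\log|\det C|\ge-\frac d2\log\frac{4\langle x_k,x_k\rangle}d .$$

**Proof:**

By (3.1), $M'J_kM=\sum_{i,j\ge1}\langle a_i,a_j\rangle u_iu_j'$. By (2.5) the coefficients are nonnegative, and their sum is at most $\langle x_k,x_k\rangle$. Thus the singular values of this matrix have sum at most $4\langle x_k,x_k\rangle$. Their product is $|\det C|^{-2}>0$. The inequality of the arithmetic and geometric means completes the proof. ∎

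**Theorem 1:**

Assume (2.1)–(2.3). The algorithm is well defined and has the following properties.

i) At the beginning of each cycle $x\in x^0+L$, and every $x_k$ has a frame with $\ell\le10^4d_k$ and $\|u_i\|\le2$.

ii) Every rescaling has $|\delta_i|\le1/50$. Every inserted vector satisfies $y'a\le\|C'a\|/20$.

iii) A cycle needs at most one call and $O(n^2+p+\sum_kn_k^2)$ operations. The initialization costs $O(\sum_kn_k)$ times this number of operations.

**Proof:**

We prove i) and ii) by induction. They hold initially, and $\mu>0$ by Lemma 1.

Suppose that Step 3 is reached. The optimality condition of Step 2 is

$$(3.4)\qquad \big(\mu^{-1}J_kx_k-w_ky_k+w_kC_kC_k'h_k\big)_{k=1}^m\in L^\perp .$$

By (2.6) this means $\hat x-x\in L$. In particular, each $\hat x_k$ has first component 1. Since $\|C_k'h_k\|\le\lambda<1/20$, we have for every $a\in E^{d_k}$

$$(3.5)\qquad \Big|\frac{\langle\hat x_k,a\rangle}{\mu w_k}-y_k'a\Big|\le\frac{\|C_k'a\|}{20}.$$

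Take $a=x_k$. As neither (b) nor (c) applied,
$$\langle\hat x_k,x_k\rangle\le2\mu w_ky_k'x_k\le8\mu w_kd_k .$$
From $\langle\hat x-x,\hat x-x\rangle=0$ we obtain
$$\langle\hat x,\hat x\rangle=2\langle\hat x,x\rangle-\langle x,x\rangle\le16\mu D-18\mu D<0 .$$
So the index required in Step 3 exists. The vector $a$ is nonzero and lies in $K_k$. If the call returns $g$, then $\langle\hat x_k,a\rangle<0$ by (3.3). If it returns $b$, then $\langle\hat x_k,a\rangle=0$. In both cases (3.5) gives $y'a\le\|C'a\|/20$. In Step 1(b) this inequality is the test itself.

A frame is rescaled only if it has passed test (a), so that $\|u_i\|\le2^{1/4}<1.2$. In a shift or an insertion, $|\delta_i|\le1.2/200$. In a balancing, $\|C'x_k\|<20y'x_k$ and $y'x_k>1$, whence $|\delta_i|\le25/14400$. This proves ii). It also shows that the $a_i$ stay in $K_k$ and that $\|u_i\|\le2$ persists, since dilations do not lengthen any $u_i$.

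It remains to check (3.1). A rescaling leaves every $a_iu_i'$ unchanged and adds $\sum_i\delta_ia_i$ to $\sum_ia_i$. In a shift this vector is $MC'h=h$. In a balancing it is $\theta x_k-\theta x_k=0$. In an insertion it is $-a$, which the appended term cancels.

A dilation, the appending of a pair and the deletion of a pair multiply $M$ on the right by
$$I-\tfrac18vv',\qquad I+\tfrac1{1000}vv',\qquad I-C'a_iu_i',$$
respectively. Since $\sum_i\gamma_i=\operatorname{tr}(C'M)=d$, the deleted pair has $\gamma_i<10^{-4}$. Thus all three matrices are nonsingular, and the stated formulae for $C$ give the transposed inverse of the new $M$. This proves i).

For iii) we store $z$, the $x_k$, and for each frame $C$, the $u_i$ and the vectors $b_i=C'a_i$. The $a_i$ themselves are not needed. Every correction has the form $C+(Cu)v'$, and it changes $b_i$ to $b_i+(u'b_i)v$. Hence all work except the minimization in Step 2 takes $O(d_k^2)$ operations per frame.

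In Step 2 write $h_k=(0,U_k\dot z,\dot\eta_k,\dot\sigma_k)$, and let $\pi\in E^n$ be the multiplier of the constraint $\sum_kU_k'\dot\eta_k=0$. The optimality system is nonsingular because the stacked matrix has rank $n$. It is block diagonal with a border of width $2n$, which belongs to $(\dot z,\pi)$. The $k$th diagonal block belongs to $(\dot\eta_k,\dot\sigma_k)$ and is a principal submatrix of the positive definite matrix $w_kC_kC_k'$. It is coupled to the border only through $U_k\dot z$ and $U_k\pi$.

We store the inverses of the diagonal blocks and the inverse of the Schur complement, which has order $2n$. A solve then takes $O(n^2+p+\sum_kn_k^2)$ operations. A cycle makes at most two corrections of a factor. Each changes one matrix $C_kC_k'$ by rank at most two, and hence changes one diagonal block and the Schur complement by rank at most two. The Sherman–Morrison–Woodbury formula updates the stored inverses within the same bound. Computing them initially takes $O(\sum_kn_k^3+p\sum_kn_k+n^3)$ operations, and $n\le\sum_kn_k$. ∎

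## 4. Convergence.

For each frame put

$$(4.1)\qquad \nu=\operatorname{tr}\sum_it_iu_iu_i'=\sum_it_i^2,\qquad \beta=\log|\det C|+\frac\nu4 ,$$

and define

$$(4.2)\qquad \Phi=9D\log\langle x,x\rangle+\sum_kw_k\beta_k .$$

We shall show that every cycle lowers $\Phi$ by a fixed amount. By Lemma 1 the second term of (4.2) cannot fall far unless $\langle x,x\rangle$ grows, and such growth is outweighed by the first term. Therefore $\langle x,x\rangle$ must become small.

**Lemma 2.**

The operations carried out by the algorithm have the following effects on $\beta$.

i) A dilation lowers $\beta$ by at least $0.07$.

ii) A shift by $h$ changes $\beta$ by at most $-y'h+9\|C'h\|^2$.

iii) A balancing or an insertion lowers $\beta$ by at least $10^{-5}$.

**Proof:**

i) Every dilation has $W(v)>2$. For $v=u_i/\|u_i\|$ this follows from $W(v)\ge t_i^2$. Put $\kappa=1-(7/8)^2$. The dilation replaces $t_i$ by $t_i-\kappa(u_i'v)^2$. Since $(u_i'v)^2\le t_i$, it lowers $\nu$ by at least
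$$(2\kappa-\kappa^2)W(v)=\big(1-(7/8)^4\big)W(v)>0.82 .$$
It raises $\log|\det C|$ by $\log(8/7)<0.134$. The net decrease exceeds $0.205-0.134>0.07$.

ii) For $|\delta|\le1/50$ Taylor's theorem gives $(1+\delta)^{-4}\le1-4\delta+12\delta^2$. Hence a rescaling changes $\beta$ by at most

$$(4.3)\qquad -\sum_it_i^2\delta_i+3\sum_it_i^2\delta_i^2 .$$

Let $q$ be the direction of the operation. Test (a) gives $t_i\le\sqrt2$, and together with the safeguard this yields

$$(4.4)\qquad \sum_it_i^2(u_i'C'q)^2\le2\sqrt2\,\|C'q\|^2\le3\|C'q\|^2 .$$

Also $\sum_it_i^2u_i'C'q=y'q$. With $q=h$ we obtain ii).

iii) Consider a balancing and put $\omega=y'x_k$. By test (a), $\nu=\sum_lW(e_l)\le2d<\omega/2$. Moreover $\|C'x_k\|<20\omega$. By (4.3) and (4.4) the change of $\beta$ is at most

$$-\theta(\omega-\nu)+3\theta^2\big(3\|C'x_k\|^2-2\omega+\nu\big)\le-\frac{\theta\omega}2+3600\,\theta^2\omega^2=-\frac1{57600}.$$

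In an insertion, the rescaling changes $\beta$ by at most
$$y'a+9\|C'a\|^2\le\frac1{4000}+\frac9{40000},$$
by (4.3), (4.4) and Theorem 1 ii). The appended pair adds $1/2500$ to $\nu/4$ and subtracts $\log1.001>0.000999$ from $\log|\det C|$. A deletion does not increase $\nu$, and it adds $-\log(1-\gamma_i)<0.000101$ to $\log|\det C|$. The total is less than
$$0.000250+0.000225+0.000400-0.000999+0.000101=-0.000023 .\qquad∎$$

Give a cycle the *weight* 1 if it ends with the shifts of Step 2, and the weight $w_k$ if it ends with another operation in frame $k$. A cycle which calls element $k$ has weight $w_k$, even if the safeguard intervenes.

**Lemma 3.**

Every cycle lowers $\Phi$ by at least $10^{-5}$ times its weight.

**Proof:**

Only shifts change $x$, so Lemma 2 covers all other cycles. For the shifts put $\alpha=1/(360\lambda)$. Since $\langle h,h\rangle=0$ and the logarithm is concave, the first term of (4.2) changes by at most $\alpha\langle x,h\rangle/\mu$. By Lemma 2 ii) and (3.4), the change of $\Phi$ is at most

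$$\alpha\sum_k(\mu^{-1}J_kx_k-w_ky_k)'h_k+9\alpha^2\lambda^2=-\alpha\lambda^2+9\alpha^2\lambda^2 .$$

This equals $-\lambda/360+1/14400$, which is at most $-1/14400$ because $\lambda\ge1/20$. ∎

**Theorem 2.**

Assume (2.1)–(2.3). Let $\Delta_j$ be the value of $\langle x,x\rangle$ after $j$ cycles, and let $\Gamma_j\ge j$ be the total weight of these cycles. Then

$$\Delta_j\le4m\,\exp\frac{\Lambda-10^{-5}\Gamma_j}{8.5\,D},\qquad \Lambda=\sum_kw_kd_k\log\frac{8w_kn_k}r .$$

**Proof:**

By Lemma 1 and the concavity of the logarithm, after $j$ cycles

$$\sum_kw_k\beta_k\ge-\frac12\sum_kw_kd_k\Big(\log\frac{4\langle x_k,x_k\rangle}{w_kd_k}+\log w_k\Big)\ge-\frac D2\log\frac{4\Delta_j}D-\frac12\sum_kw_kd_k\log w_k .$$

Let $\beta_k^0$ be the initial value of $\beta_k$. Combining the last inequality with Lemma 3 gives

$$(4.5)\qquad 8.5\,D\log\frac{\Delta_j}{\Delta_0}\le\sum_kw_k\Big(\beta_k^0+\frac{d_k}2\log\frac{4w_k\Delta_0}D\Big)-10^{-5}\Gamma_j .$$

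Here $\Delta_0=4m\le D$. The matrix with columns (3.2) is triangular with determinant $r^{n_k}(3n_k)^{-2n_k}/9$, and initially $\nu=d_k$. Thus
$$\beta_k^0\le d_k\log(3n_k/r)+d_k/4 .$$
Since $6e^{1/4}<8$, the sum in (4.5) is at most $\Lambda$. ∎

## 5. Complexity.

It remains to convert a small value of $\langle x,x\rangle$ into a small error of $z$.

**Lemma 4.**

Let $x\in x^0+L$ with $x_k\in K_k$ for all $k$, and let $z$ be given by (2.7). Then $z\in X$. Furthermore, let $\bar z\in X$, and let $\psi_k$ be convex functions on $X_k$ such that
$$\psi_k\le1,\qquad \psi_k(\zeta)\le g'(\zeta-U_k\bar z)\quad\text{for all }g\in T_k(\zeta).$$
Then $\sum_k\psi_k(U_kz)\le\frac12\langle x,x\rangle$.

**Proof:**

Write $x_k$ as a nonnegative combination of vectors of types (I)–(III). The coefficients of types (I) and (II) add up to 1, and $U_kz$ is the corresponding convex combination of their points $\zeta\in X_k$. Hence $U_kz\in X_k$.

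Consider the linear function $\sigma-\eta'U_k\bar z$ of $(\tau,\xi,\eta,\sigma)$. Its value is at least $\psi_k(\zeta)$ on vectors of types (I) and (II), and it is nonnegative on vectors of type (III). By Jensen's inequality,
$$\psi_k(U_kz)\le\sigma_k-\eta_k'U_k\bar z .$$
Now sum over $k$ and use (2.7). ∎

**Theorem 3.**

Assume (2.1)–(2.3), let $0<\varepsilon\le1$, and put
$$N=\sum_{k=1}^mw_kn_k\log\frac{2w_kn_k}{r\varepsilon}.$$
Then the algorithm terminates, and the following statements hold.

i) The returned point $z$ is feasible and satisfies (2.4).

ii) If element $k$ is called $N_k$ times, then $\sum_kw_kN_k\le5\cdot10^6N$.

iii) The total number of operations is $O\big((n^2+p+\sum_kn_k^2)N\big)$, with an absolute constant.

**Proof:**

If cycle $j+1$ is executed, then $\Delta_j>2\varepsilon m$. By Theorem 2 and $d_k\le4n_k$,
$$\Gamma_j<10^5\big(\Lambda+8.5\,D\log(2/\varepsilon)\big)\le10^5(12N+34N).$$
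The last cycle adds at most $\max_kw_k\le2N$. So the total weight is at most $5\cdot10^6N$. It bounds both $\sum_kw_kN_k$ and the number of cycles. This gives ii), and Theorem 1 iii) gives iii).

For i) apply Lemma 4 with $\psi_k(\zeta)=\bar g_k'(\zeta-U_k\bar z)$. Its two hypotheses follow from (2.3) and (2.2), and $\frac12\langle x,x\rangle\le\varepsilon m$ at termination. ∎

For minimization and saddle point problems the error can be measured in function values. Let the variables be split as $z=(z^1,z^2)$. Suppose that $U_kz=(U_k^1z^1,U_k^2z^2)$ and $X_k=X_k^1\times X_k^2$. The second group of variables may be absent.

**Theorem 4.**

Assume (2.1). Let $F_k:X_k\to[0,1]$ be convex in the first group of variables and concave in the second, and put $F(z)=\sum_kF_k(U_kz)$. Let $T_k(\xi)$ consist of the pairs $(g^1,-g^2)$, where $g^1$ is a subgradient of $F_k(\cdot,\xi^2)$ at $\xi^1$ and $g^2$ is a supergradient of $F_k(\xi^1,\cdot)$ at $\xi^2$. Then the bounds of Theorem 3 hold, and the returned point $z\in X$ satisfies

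$$F(z^1,\bar z^2)-F(\bar z^1,z^2)\le\varepsilon m\quad\text{for all }\bar z\in X .$$

If the second group is absent, $F(z)\le\inf_XF+\varepsilon m$.

**Proof:**

For $g\in T_k(\xi)$ and $\zeta\in X_k$, the subgradient and supergradient inequalities give

$$(5.1)\qquad F_k(\xi^1,\zeta^2)-F_k(\zeta^1,\xi^2)\le g'(\xi-\zeta).$$

The left side is at least $-1$, which proves (2.3). Adding (5.1) to the same inequality with $\xi$ and $\zeta$ exchanged proves (2.2). So Theorem 3 applies.

Now fix $\zeta=U_k\bar z$, and let $\psi_k(\xi)$ be the left side of (5.1). This function is convex and at most 1, and Lemma 4 gives the assertion. ∎

**Remark:**

Minimizing a single convex function of $n_k$ variables on a cube requires a number of calls of order $n_k\log(1/\varepsilon)$ [10]. For $w_k=r=1$, the bound of Theorem 3 is, apart from the terms $n_k\log n_k$, of the order of the sum of these numbers. Thus the coupled problem is solved with about as many calls as one would budget for its elements separately. We do not prove a lower bound for $m>1$.

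To illustrate the weights, consider $f(A)=\sum_kf_k(A\cap S_k)$, where the sets $S_k$ cover $\{1,\dots,n\}$ and $|S_k|=n_k$. Let each $f_k$ be submodular and integer valued with $|f_k|\le B$, $B\ge1$. Its Lovász extension [8] is convex, and a subgradient costs $n_k+1$ values of $f_k$. Transfer the extensions to the cubes $[-1,1]^{n_k}$, scale their values into $[0,1]$, and apply Theorem 4 with $w_k=n_k$ and $\varepsilon=1/(4mB)$. The error in the original scale is at most $1/2$, so the best level set of $z$ minimizes $f$. This deterministic procedure uses $O\big(\sum_kn_k^2\log(2n_kmB)\big)$ values of the functions $f_k$.
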